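# THE DIMENSION OF ELFVING SETS FOR HETEROSCEDASTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a normal regression model whose mean and variance depend on $p\ge2$ parameters. The optimal variance for any one linear combination of the parameters can be read from a convex set in $\mathbb R^p$, the generalized Elfving set of Dette and Holland-Letz [*Ann. Statist.* **37** (2009) 4088–4103]. We ask what dimension is needed when several parameters are of interest. We admit every set generated by a fixed semialgebraic rule that assigns a subset of $\mathbb R^N$ to each one-point information matrix, and we take the worst case over models with a compact design space. A set that determines the $D$-optimal value exists if and only if $N\ge 2p-1$. For $p\le N\le 2p-2$, the best factor up to which this value can be determined lies between $2^{2-(N+3)/p}$ and $2^{2-N/p}$. For $N<p$ no finite factor is possible. If two linear combinations are of interest, the best factor is exactly 2 whenever $p\le N\le 2p-4$, and the set of Dette and Holland-Letz attains it. Corresponding bounds are proved for information matrices of any rank.

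*AMS subject classifications.* 62K05, 14P10.

*Key words and phrases.* Elfving's theorem, heteroscedastic regression, $D$-optimal design, semialgebraic set, lower bound.

## 1. Introduction

Geometric arguments are useful in optimal design because they replace an optimization over measures by the study of one convex set of small dimension. Suppose that an observation at $x\in\mathcal X$ carries the information $f(x,\theta)f^T(x,\theta)$ about $\theta\in\mathbb R^p$. Elfving (1952) showed that the smallest variance for estimating $c^T\theta$ is $\gamma^{-2}$, where $\gamma c$ is the point at which the ray through $c$ leaves $\operatorname{conv}\{\pm f(x,\theta)\}$. The same set in $\mathbb R^p$ determines the $D$-optimal value, through its smallest enclosing ellipsoid [see Silvey and Titterington (1973)]. Elfving sets of higher dimension were introduced by Studden (1971), Dette (1993) and Dette and Studden (1993) for $A$-, $D$- and $E$-optimality.

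If the variance also depends on $\theta$, one observation carries information of higher rank,

$$I(x,\theta)=\sum_{\ell=1}^k f_\ell(x,\theta)f_\ell^T(x,\theta),\tag{1.1}$$

with $k=2$ for a normal response. Dette and Holland-Letz (2009), and independently Sagnol (2011a), proved that Elfving's theorem remains true for the set

$$\mathcal R_k=\operatorname{conv}\Big\{\sum_{\ell=1}^k\varepsilon_\ell f_\ell(x,\theta)\ \Big|\ x\in\mathcal X,\ \sum_{\ell=1}^k\varepsilon_\ell^2=1\Big\}\subset\mathbb R^p.\tag{1.2}$$

Thus heteroscedasticity costs no additional dimension for $c$-optimality. Holland-Letz, Dette and Pepelyshev (2011) extended this to correlated observations. For $s$ linear combinations, Sagnol (2011a) obtained characterizations in spaces of matrices, such as $\mathbb R^{p\times s}$, and Sagnol (2011b) showed that the related dual problems have solutions of low rank. All these results are constructions. To our knowledge, it has not been shown that the increase in dimension is necessary, or how much is lost without it.

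It is easy to see that $\mathcal R_2$ itself can miss the $D$-optimal value by a factor close to 2 (Section 4.1). The present paper shows that no other choice of the generating sets removes this defect. We replace the ellipsoids in (1.2) by arbitrary subsets of $\mathbb R^N$ that depend semialgebraically on $I(x,\theta)$. No continuity, convexity or equivariance is assumed. For $k=2$, the best worst-case factor up to which the union of these sets determines the optimal value is as follows.

| Criterion | Dimension | Best factor |
|---|---|---|
| $c$ or $D$ | $N<p$ | $\infty$ |
| $D$, $A$ or $E$, two linear combinations | $p\le N\le 2p-4$ | $2$, attained by $\mathcal R_2$ |
| $D$, $A$ or $E$, two linear combinations | $N=2p-3\ge p$ | at most $5/4$ |
| $D$, all parameters | $p\le N\le 2p-2$ | between $2^{2-(N+3)/p}$ and $2^{2-N/p}$ |

With at least two linear combinations of interest, the factor 1 is attained if and only if $N\ge 2p-1$. The lower bounds hold a fortiori for convex hulls. They do not concern sets whose definition involves the solution of the design problem, such as the polytope of Dette, Liu and Yue (2020).

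Measuring a summary by its dimension is an idea from the theory of message spaces [Mount and Reiter (1974)] and from communication over the reals [Abelson (1980), Grigoriev (2008), Blanc et al. (2026)]. Our bound for the factor 1 is a fooling-set argument in that tradition. The bounds for larger factors need a different method, because a bounded, well-conditioned family of matrices can be approximated by a finite net, which has dimension zero. We reparametrize by triangular matrices tending to infinity, and show that an $N$-dimensional rule produces in the limit a subgroup of codimension at most $N$.

Section 2 formulates the problem. Section 3 proves the bounds for general $k$ and then sharpens them for heteroscedastic regression. Section 4 gives two examples, the second of which shows that the threshold $2p-4$ is exact.

## 2. Elfving sets and their distortion

Let $p\ge2$ and $1\le k,s\le p$. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\|A\|^2=\langle A,A\rangle$, and denote identity matrices by $\mathrm{Id}$. Let $\mathcal I_k$ be the set of nonnegative definite $p\times p$ matrices of rank at most $k$.

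For fixed $\theta$, the design problem depends only on $\mathcal A=\{I(x,\theta)\mid x\in\mathcal X\}$, and the information matrices of approximate designs form the set $\operatorname{conv}\mathcal A$. We therefore call a compact set $\mathcal A\subset\mathcal I_k$ a *model* if $\operatorname{conv}\mathcal A$ contains a nonsingular matrix. For $k=2$, every model is a heteroscedastic normal regression model. Indeed, take

$$\mathrm E[Y|x]=x_1^T\theta,\qquad \operatorname{Var}[Y|x]=\exp(\sqrt2\,x_2^T\theta)\tag{2.1}$$

on the compact design space $\{x=(x_1,x_2)\mid x_1x_1^T+x_2x_2^T\in\mathcal A\}$. Then $I(x,0)=x_1x_1^T+x_2x_2^T$.

Let $K^T\theta$ be of interest, where $K\in\mathbb R^{p\times s}$ has rank $s$. Its information matrix is the Loewner minimum $C_K(M)=\min\{LML^T\mid LK=\mathrm{Id}\}$, which equals $(K^TM^-K)^{-1}$ under estimability. Let $\phi$ be one of Kiefer's matrix means of order in $[-\infty,0]$. These include the $A$- and $E$-criteria and the $D$-criterion $\phi_D(C)=(\det C)^{1/s}$, and for $s=1$ they all give $c$-optimality. Each is isotonic and positively homogeneous, with $\phi(\mathrm{Id})=1$ and $\phi(C)\le\operatorname{tr}C/s$. The optimal value is

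$$v(\mathcal A,K)=\sup\{\phi(C_K(M))\mid M\in\operatorname{conv}\mathcal A\}.$$

An *Elfving rule of dimension $N$* assigns to each $I\in\mathcal I_k$ a set $E(I)\subset\mathbb R^N$, in such a way that $\{(I,y)\mid y\in E(I)\}$ is semialgebraic. This means that the relation is described by finitely many polynomial inequalities, Boolean operations and quantifiers. The *generating set* and the *Elfving set* of a model are

$$\mathcal G_E(\mathcal A)=\bigcup_{I\in\mathcal A}E(I),\qquad \mathcal R_E(\mathcal A)=\operatorname{conv}\mathcal G_E(\mathcal A).$$

For example, $E(FF^T)=\{F\varepsilon\mid\|\varepsilon\|=1\}$ with $F\in\mathbb R^{p\times k}$ gives (1.2). The *distortion* of a rule is

$$\rho_\phi(E)=\sup\Big\{\frac{v(\mathcal A',K)}{v(\mathcal A,K)}\ \Big|\ \mathcal G_E(\mathcal A)=\mathcal G_E(\mathcal A'),\ \operatorname{rank}K=s\Big\}.\tag{2.2}$$

As in (1.2), one set has to serve all $K$. Let $\rho_\phi(N)$ be the infimum of (2.2) over all rules of dimension $N$. It is nonincreasing in $N$. For $\phi=\phi_D$ we write $\rho_D$.

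We use the duality theorem of Pukelsheim (1993), Theorem 7.12. Call a nonnegative definite matrix $B$ *feasible* for $\mathcal A$ if $\langle B,I\rangle\le1$ for all $I\in\mathcal A$. Then

$$v(\mathcal A,K)=\min\{1/\phi^\infty(K^TBK)\mid B\text{ feasible for }\mathcal A\},\tag{2.3}$$

where the polar function $\phi^\infty$ is positively homogeneous and $\phi_D^\infty=s\phi_D$. Replacing $B$ by $BK(K^TBK)^+K^TB\le B$ leaves $K^TBK$ unchanged. Hence there is a minimizer $B=SS^T$ with $S\in\mathbb R^{p\times s}$.

Our examples are built on the models $\mathcal B_\tau=\{I\in\mathcal I_k\mid\operatorname{tr}I\le\tau\}$, $\tau>0$. The set $\operatorname{conv}\mathcal B_\tau$ consists of all nonnegative definite matrices of trace at most $\tau$. With $K_0=(e_1,\dots,e_s)$ and any nonsingular $g$,

$$v(\mathcal B_\tau,K_0)=\tau/s,\qquad v(g\mathcal Ag^T,gK)=v(\mathcal A,K).\tag{2.4}$$

For the first identity, note that $C_{K_0}(M)\le K_0^TMK_0$, and that $M=(\tau/s)K_0K_0^T$ attains the bound.

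Finally, we need two standard facts [see van den Dries (1998), Chapters 3, 6 and 7]. A semialgebraic family of nonempty sets has a semialgebraic selection. Finitely many semialgebraic sets and maps admit a cylindrical cell decomposition such that each set is a union of cells and each map is $C^2$ on the cells of its domain.

## 3. Dimension bounds for heteroscedastic models

Throughout, put

$$r=\min\{k,s\},\qquad n_j=jp-j(j-1)/2.$$

For $1\le j<r$ and $jp\le N\le(j+1)p$, define

$$\psi(N)=\frac{r}{j^{u/s}(j+1)^{1-u/s}},\qquad u=\min\{s,(j+1)p-N\}.\tag{3.1}$$

We begin with the upper bounds that will be matched below. They use projections of the sets of Studden (1971) and Sagnol (2011a), and the case $j=r$ of part (a) is essentially contained in Sagnol (2011a, 2011b).

**THEOREM 3.1.** (a) *For $1\le j\le r$ there is a rule of dimension $n_j$ with $\rho_\phi(E)\le r/j$. For $j=1$, the rule defining $\mathcal R_k$ has this property.*

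(b) *For $1\le j<r$ and $jp\le N\le (j+1)p$ there is a rule of dimension $N$ with $\rho_D(E)\le\psi(N)$.*

*Both bounds remain true if $\mathcal G_E$ is replaced by $\mathcal R_E$ in (2.2).*

PROOF. Let $\mathcal T$ be a subspace of $\mathbb R^{p\times m}$ with orthogonal projector $\Pi$, and put

$$E(FF^T)=\{\Pi(FU)\mid U\in\mathbb R^{k\times m},\ \|U\|=1\}\subset\mathcal T.$$

This does not depend on the choice of the factor $F\in\mathbb R^{p\times k}$. The support function of $\mathcal R_E(\mathcal A)$ at $T\in\mathcal T$ is $\max_{I\in\mathcal A}\langle TT^T,I\rangle^{1/2}$.

Suppose that $\mathcal R_E(\mathcal A)=\mathcal R_E(\mathcal A')$, and let $B=SS^T$ be a minimizer in (2.3) for $\mathcal A$. Let $P$ be an orthogonal projector of $\mathbb R^s$ with $SPS^T=TT^T$ for some $T\in\mathcal T$. Then $TT^T\le B$ is feasible for $\mathcal A$, hence for $\mathcal A'$, and so

$$\operatorname{tr}(PS^TIS)\le1\qquad\text{for all }I\in\mathcal A'.\tag{3.2}$$

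Note that $S^TIS$ has rank at most $r$.

(a) Let $\mathcal T$ consist of the $p\times j$ matrices that vanish above the diagonal. Its dimension is $n_j$, and every matrix in $\mathcal I_j$ equals $TT^T$ for some $T\in\mathcal T$. If $P$ projects onto $j$ leading eigenvectors of $S^TIS$, then (3.2) gives $(j/r)\langle B,I\rangle\le 1$. Thus $(j/r)B$ is feasible for $\mathcal A'$, and (2.3) yields the assertion.

(b) Fix a subspace $W\subset\mathbb R^p$ of dimension $N-jp$. Let $\mathcal T$ consist of the $p\times(j+1)$ matrices with last column in $W$. Let $Q$ be the orthogonal projector onto $\{w\in\mathbb R^s\mid Sw\in W\}$. Its rank is at least $s-u$.

For $I\in\mathcal A'$ write $S^TIS=\sum_{\ell=1}^ra_\ell a_\ell^T$, and let $P$ project onto the span of $a_1,\dots,a_j,Qa_{j+1}$. If $Qa_{j+1}\ne0$, choose an orthonormal basis of this span that contains a multiple of $Qa_{j+1}$. Otherwise the span has dimension at most $j$. In both cases (3.2) applies, and it gives

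$$\|a_1\|^2+\dots+\|a_j\|^2+\|Qa_{j+1}\|^2\le1.$$

Averaging over all orderings of $a_1,\dots,a_r$ shows that $B'=S(j\,\mathrm{Id}+Q)S^T/r$ is feasible for $\mathcal A'$. Since $\det(K^TB'K)\ge\psi(N)^{-s}\det(K^TBK)$, the result follows from (2.3). □

**THEOREM 3.2.** *A rule of dimension $N$ with $\rho_\phi(E)=1$ exists if and only if $N\ge n_r$.*

PROOF. Sufficiency is Theorem 3.1(a). Conversely, assume $\rho_\phi(E)=1$. Let $\mathcal D$ be the open subset of $\mathbb R^{n_r}$ formed by the $p\times r$ matrices $T$ that vanish above the diagonal, have a positive diagonal and satisfy $\|T\|<1$. The map $T\mapsto I=TT^T$ is injective on $\mathcal D$ and takes values in $\mathcal B_1$. For such an $I$ and $\varepsilon>0$, put

$$\mathcal C=\{J\in\mathcal B_1\mid\langle I,J\rangle\le\|I\|^2-\varepsilon\}.$$

We claim that $E(I)\not\subset\mathcal G_E(\mathcal C)$. Let $B=I+\varepsilon\,\mathrm{Id}$, $\tau=\|I\|^2$ and $g=B^{-1/2}O$, where the orthogonal matrix $O$ diagonalizes $I$ with the nonzero eigenvalues first. The model

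$$\mathcal A=g\mathcal B_\tau g^T=\{J\in\mathcal I_k\mid\langle B,J\rangle\le\tau\}$$

contains $\mathcal C$. If the claim failed, $\mathcal A$ and $\mathcal A\cup\{I\}$ would have the same generating set. The matrix $\hat I=g^{-1}Ig^{-T}$ is diagonal, is supported on the first $r\le s$ coordinates and has trace $\langle B,I\rangle>\tau$. For small $w>0$ and $\lambda=1+w(\operatorname{tr}\hat I/\tau-1)>1$, the matrix $\lambda(\tau/s)K_0K_0^T-w\hat I$ is nonnegative definite with trace $(1-w)\tau$. Therefore

$$\lambda(\tau/s)K_0K_0^T\in\operatorname{conv}(\mathcal B_\tau\cup\{\hat I\}).$$

By (2.4) this would give $\rho_\phi(E)\ge\lambda>1$. The claim follows.

Select $y(T,\varepsilon)\in E(I)\setminus\mathcal G_E(\mathcal C)$ semialgebraically. If $y(T,\varepsilon)=y(T',\varepsilon)$, then $I'=T'T'^T$ does not belong to $\mathcal C$. Thus $\langle I,I'\rangle>\|I\|^2-\varepsilon$, and by symmetry $\langle I,I'\rangle>\|I'\|^2-\varepsilon$. Adding these inequalities gives

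$$\|I-I'\|^2<2\varepsilon.\tag{3.3}$$

Take a cell decomposition for $y$ with $\varepsilon$ as the last coordinate, and a small $(n_r-1)$-sphere inside an open cell of $\mathcal D$. For all small $\varepsilon$, the map $y(\cdot,\varepsilon)$ is continuous on this sphere. If $N<n_r$, the Borsuk–Ulam theorem gives antipodal points $T,T'$ with the same image. By compactness and injectivity, $\|I-I'\|$ is bounded away from zero on antipodal pairs. This contradicts (3.3) as $\varepsilon\to0$. □

We now estimate the distortion below this dimension. Let $G$ be the group of upper triangular $p\times p$ matrices with positive diagonal, and let $\mathfrak g$ be its Lie algebra. The first lemma is an elementary form of the fact that such groups carry an invariant type [see Conversano and Pillay (2012)].

**LEMMA 3.3.** *If $G$ is partitioned into finitely many semialgebraic sets, then one of them contains an open set $U$ with the following property: every compact $\Gamma\subset G$ has a translate $g\Gamma\subset U$ with $g\in G$.*

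PROOF. Order the upper triangular entries lexicographically as $z_1,z_2,\dots$, and take a cylindrical decomposition compatible with the partition. Its top cell has the form

$$U=\{z\mid z_1>c_1,\ z_2>c_2(z_1),\ z_3>c_3(z_1,z_2),\ \dots\},$$

where each $c_i$ is $-\infty$ or is continuous on the cell defined by the preceding inequalities. This cell contains points with all coordinates positive, so it lies in $G$ and in one set of the partition. We have

$$(gh)_{ab}=g_{ab}h_{bb}+\sum_{a\le c<b}g_{ac}h_{cb}.$$

Choose the entries of $g$ in order. Suppose that the first $i-1$ inequalities hold for all $gh$ with $h\in\Gamma$. The first $i-1$ coordinates of these matrices range over a compact set, on which $c_i$ is bounded above. The diagonal entries of $h\in\Gamma$ are bounded away from zero. Hence a sufficiently large positive $i$th entry of $g$ ensures the $i$th inequality for all $h\in\Gamma$. □

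**LEMMA 3.4.** *Let $E$ be a rule of dimension $N$, let $I_1,\dots,I_n\in\mathcal I_k$, and let $\tau>0$. Assume that for every $i$, every closed subgroup of $G$ of codimension at most $N$ contains an element $h$ with $\operatorname{tr}(hI_ih^T)<\tau$. Then there exists $g\in G$ such that*

$$E(gI_ig^T)\subset\mathcal G_E(g\mathcal B_\tau g^T),\qquad i=1,\dots,n.$$

PROOF. Otherwise we can select semialgebraically, for each $g\in G$, an index $i(g)$ and a point

$$y(g)\in E(gI_{i(g)}g^T)\setminus\mathcal G_E(g\mathcal B_\tau g^T).$$

By this choice,

$$i(gh)=i(g)=i\ \text{ and }\ y(gh)=y(g)\quad\Longrightarrow\quad\operatorname{tr}(hI_ih^T)>\tau.\tag{3.4}$$

The map $y$ is $C^2$ on a dense open semialgebraic set $G_0\subset G$. For $g\in G_0$, let $P(g)$ be the orthogonal projector of $\mathfrak g$ onto $\{X\mid Dy(g)[gX]=0\}$. This subspace has codimension at most $N$, and $P$ is a bounded semialgebraic map.

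For each $\ell\ge2$, partition $G_0$ into finitely many semialgebraic sets on which $i(g)$ is constant and $P$ varies by at most $1/\ell$. Add the set $G\setminus G_0$, which has empty interior, and let $U_\ell\subset G_0$ be given by Lemma 3.3. The rank of $P$ is constant on $U_\ell$, so $P$ is $C^1$ there. Along a subsequence, $i(g)$ has the same value $i$ on all $U_\ell$, and

$$\sup_{g\in U_\ell}\|P(g)-P_\infty\|\to0\tag{3.5}$$

for a projector $P_\infty$ whose range $V$ has codimension at most $N$.

Consider $h=e^{X_1}\cdots e^{X_b}$ with $X_1,\dots,X_b\in V$. Put $X(t)=X_a$ for $a-1\le t<a$. The solution of $\gamma'=\gamma X(t)$, $\gamma(0)=\mathrm{Id}$, satisfies $\gamma(b)=h$. Let $\Gamma\subset G$ be a compact neighborhood of this path, choose $g_\ell$ with $g_\ell\Gamma\subset U_\ell$, and solve

$$\gamma_\ell'=\gamma_\ell\cdot\big(P(g_\ell\gamma_\ell)X(t)\big),\qquad\gamma_\ell(0)=\mathrm{Id}.$$

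By (3.5) and Gronwall's inequality, for large $\ell$ the solution stays in $\Gamma$ up to time $b$, and $\gamma_\ell(b)\to h$. By the definition of $P$, the point $y(g_\ell\gamma_\ell(t))$ does not depend on $t$. Applying (3.4) and passing to the limit, we obtain $\operatorname{tr}(hI_ih^T)\ge\tau$.

The products $h$ just considered form a group. Its closure in $G$ is a closed subgroup whose Lie algebra contains $V$, so it has codimension at most $N$. All its elements satisfy $\operatorname{tr}(hI_ih^T)\ge\tau$, contrary to the assumption. □

To verify the assumption of Lemma 3.4, fix $1\le m\le k$ with $m<p$, and put $q=p-m$. For $A\in\mathbb R^{q\times m}$ define

$$d(A)=\dim\{L_1A+AL_2\mid L_1\in\mathbb R^{q\times q},\ L_2\in\mathbb R^{m\times m}\text{ lower triangular}\}.$$

Let $W_a\subset\mathbb R^m$ be the span of the first $a$ rows of $A$. The rows of $L_1A$ range independently over $W_1,\dots,W_q$, and therefore

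$$d(A)\ge\dim\{L_1A\}=\sum_{a=1}^q\dim W_a.\tag{3.6}$$

We call $F\in\mathbb R^{q\times m}$ *$(N,\tau)$-hidden* if

$$\langle A,F\rangle^2\le\tau\|A\|^2\qquad\text{whenever }d(A)<N.$$

For $\eta\ge0$, let $F_\eta\in\mathbb R^{p\times m}$ be obtained by placing $\eta\,\mathrm{Id}$ below $F$. The dimension count in the next proof is the one used for subordinate subalgebras in the orbit method of Kirillov (1962).

**LEMMA 3.5.** *If $F$ is $(N,\tau)$-hidden and $\eta>0$, then every closed subgroup $H\subset G$ of codimension at most $N$ contains an element $h$ with $\|hF_\eta\|^2\le\tau+m\eta^2$.*

PROOF. Write the elements of the Lie algebra $\mathfrak h$ of $H$ as

$$X=\begin{pmatrix}X_1&Z\\0&X_2\end{pmatrix},\qquad Z\in\mathbb R^{q\times m}.$$

Let $\mathcal L$ be the space of pairs $(X_1,X_2)$ that occur, and let $\mathcal Z$ be the space of blocks $Z$ that occur with $X_1=0$ and $X_2=0$. Their codimensions, among all pairs of upper triangular matrices and in $\mathbb R^{q\times m}$, respectively, add up to at most $N$.

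If $(\mathrm{Id},\mathrm{Id})\in\mathcal L$, then $\mathfrak h$ contains a matrix $X$ with all eigenvalues equal to 1. In this case $e^{-tX}\to0$ as $t\to\infty$, and we are done.

Otherwise let $A$ be the orthogonal projection of $F$ onto $\mathcal Z^\perp$. Since $\mathfrak h$ is closed under commutators, $X_1Z-ZX_2\in\mathcal Z$ for all $(X_1,X_2)\in\mathcal L$ and $Z\in\mathcal Z$. Hence the linear map

$$(X_1,X_2)\mapsto X_1^TA-AX_2^T$$

sends $\mathcal L$ into $\mathcal Z^\perp$. It also annihilates $(\mathrm{Id},\mathrm{Id})\notin\mathcal L$. Its rank on all pairs of upper triangular matrices is $d(A)$, so

$$d(A)\le\dim\mathcal Z^\perp+\operatorname{codim}\mathcal L-1<N.$$

As $\langle A,F\rangle=\|A\|^2$, we conclude that $\|A\|^2\le\tau$. Finally, $Z=(A-F)/\eta$ belongs to $\mathcal Z$. Thus $h=\left(\begin{smallmatrix}\mathrm{Id}&Z\\0&\mathrm{Id}\end{smallmatrix}\right)$ belongs to $H$, and $hF_\eta=A_\eta$. □

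These lemmas allow us to add design points to a model without changing its generating set.

**THEOREM 3.6.** *Let $\tau>0$, and let $\mathcal F$ be a finite set of $(N,\tau)$-hidden matrices. If $C\in\mathbb R^{s\times s}$ satisfies*

$$K_0CK_0^T\in\operatorname{conv}\big(\mathcal B_\tau\cup\{F_0F_0^T\mid F\in\mathcal F\}\big),\tag{3.7}$$

*then $\rho_\phi(N)\ge s\phi(C)/\tau$.*

PROOF. Let $E$ be a rule of dimension $N$, let $\eta>0$, and put $\tau_\eta=\tau+2m\eta^2$. By Lemmas 3.4 and 3.5, there is a $g\in G$ for which the models

$$\mathcal A=g\mathcal B_{\tau_\eta}g^T,\qquad\mathcal A'=\mathcal A\cup\{gF_\eta F_\eta^Tg^T\mid F\in\mathcal F\}\tag{3.8}$$

have the same generating set. By (2.4), $v(\mathcal A,gK_0)=\tau_\eta/s$.

Replace each $F_0$ by $F_\eta$ in the convex combination (3.7). The resulting matrix $M_\eta$ tends to $K_0CK_0^T$ as $\eta\to0$. For fixed $0<w<1$ and small $\eta$, we therefore have

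$$(1-w)M_\eta+w(\tau/p)\mathrm{Id}\ge(1-w)K_0CK_0^T.$$

The left-hand side lies in $g^{-1}(\operatorname{conv}\mathcal A')g^{-T}$, so $v(\mathcal A',gK_0)\ge(1-w)\phi(C)$. Now let $\eta\to0$ and then $w\to0$. □

**THEOREM 3.7.** (a) *If $N<p$, then $\rho_D(N)=\infty$.*

(b) *If $1\le j<r$ and $n_j\le N\le(j+1)(p-r-s+1)$, then $\rho_\phi(N)=r/j$.*

(c) *If $1\le j<r$ and $jp\le N\le(j+1)p$, then*

$$\frac{\psi(N)}{1+3r^2/s}\le\rho_D(N)\le\psi(N).$$

PROOF. The upper bounds are given by Theorem 3.1. For the lower bounds we apply Theorem 3.6.

(a) Take $m=1$ and $F=e_1$. If $\langle A,F\rangle\ne0$, then $d(A)\ge p-1\ge N$ by (3.6). Thus $F$ is $(N,\tau)$-hidden for every $\tau>0$. The choice $C=e_1e_1^T/2+\tau\,\mathrm{Id}/(2s)$ gives $\rho_D(N)\ge(1+s/\tau)^{1/s}/2$, which is unbounded as $\tau\to0$.

(b) Take $m=r$. The assumption implies $s\le q$. Let $\mathcal F$ consist of the matrices whose columns are $r$ distinct vectors among $e_1,\dots,e_s$. If $d(A)<N$, then $\dim W_s\le j$, since otherwise (3.6) gives $d(A)\ge(j+1)(q-s+1)\ge N$. With $P$ the projector onto $W_s$, we obtain

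$$\langle A,F\rangle^2=\langle A,FP\rangle^2\le\|A\|^2\operatorname{tr}P\le j\|A\|^2.$$

So we may take $\tau=j$. Equal weights on $\mathcal F$ give $C=(r/s)\mathrm{Id}$.

(c) If $r=p$, the stated lower bound is less than 1. Otherwise take $m=r$, and define the nonincreasing sequence

$$\beta_a=\begin{cases}1/j,&1\le a\le u,\\ 1/(j+1),&u<a\le s,\\ 0,&s<a\le p.\end{cases}$$

Let $\nu(z)$ be the sum of its last $z$ terms. The function $\nu$ is nondecreasing and convex on $\{0,\dots,p\}$, with $\nu(0)=0$. For integers $0\le z_\ell\le p$ with $\sum z_\ell\le N$, it follows that

$$\sum_\ell\nu(z_\ell)\le j\nu(p)+\nu(N-jp)=u+\frac{j(s-u)}{j+1}+\frac{s-u}{j+1}=s.\tag{3.9}$$

Let $[a]\in\{1,\dots,r\}$ be the residue of $a$ modulo $r$. Let $\mathcal F$ consist of the matrices with rows $\pm\sqrt{\beta_a}\,e_{[a]}^T$, $a=1,\dots,q$, for all choices of signs.

Suppose that $d(A)<N$. Choose orthonormal vectors $w_\ell\in\mathbb R^r$ and indices $a_\ell\le q$, for $1\le\ell\le\operatorname{rank}A$, such that $W_a=\operatorname{span}\{w_\ell\mid a_\ell\le a\}$. By (3.6), the numbers $z_\ell=q+1-a_\ell$ have sum less than $N$. Since row $a$ of $A$ lies in $W_a$, the Cauchy–Schwarz inequality gives

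$$\langle A,F\rangle^2\le\|A\|^2\sum_\ell\sum_{a=a_\ell}^q\beta_a\,(w_\ell^Te_{[a]})^2.$$

Within one residue class $c$, each term $\beta_a$ after the first is at most the mean of $\beta_{a-r+1},\dots,\beta_a$. Using $\beta_a\le1$, we get

$$\sum_{a\ge a_\ell,\ [a]=c}\beta_a\le1+\frac1r\sum_{a=a_\ell}^p\beta_a\le2+\frac{\nu(z_\ell)}r.$$

Since $\|w_\ell\|=1$, this and (3.9) show that every $F\in\mathcal F$ is $(N,\tau)$-hidden for $\tau=2r+s/r$.

The average of $F_0F_0^T$ over the signs is $\operatorname{diag}(\beta_1,\dots,\beta_q,0,\dots,0)$. The matrix $\operatorname{diag}(0,\dots,0,\beta_{q+1},\dots,\beta_p)$ has trace at most $r$, so it lies in $(r/\tau)\operatorname{conv}\mathcal B_\tau$. Hence (3.7) holds with $C=\operatorname{diag}(\beta_1,\dots,\beta_s)/(1+r/\tau)$, and

$$\frac{s\phi_D(C)}\tau=\frac{s\,\psi(N)}{r(\tau+r)}=\frac{\psi(N)}{1+3r^2/s}.\qquad\square$$

For fixed $k$ and large $p$, the theorem describes two regimes. If $s$ is fixed, the distortion is a step function of $N$, apart from windows of bounded length near the multiples of $p$. If $s=p$, the $D$-distortion interpolates geometrically between the values $k/j$ at $N=jp$, up to a factor $1+O(1/p)$.

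In the heteroscedastic normal model the constants can be sharpened.

**COROLLARY 3.8.** *Let $k=2$ and $s\ge2$.*

(a) *A rule of dimension $N$ with $\rho_\phi(E)=1$ exists if and only if $N\ge2p-1$.*

(b) *If $s$ is even and $p\le N\le2p-2-s$, then $\rho_\phi(N)=2$, and the set $\mathcal R_2$ in (1.2) attains this value.*

(c) *If $s=p$ and $p\le N\le2p-2$, then*

$$2^{2-(N+3)/p}\le\rho_D(N)\le2^{2-N/p}.$$

PROOF. Part (a) is Theorem 3.2, and the upper bounds follow from Theorem 3.1. Let $n$ be the largest even integer not exceeding $\min\{s,2p-2-N\}$. In (b) we have $n=s$, and in (c) we have $n\ge2p-3-N$. If $n=0$, there is nothing to prove. Otherwise take $m=2$, and note that $n\le p-2=q$.

For $1\le a<b$ with $a+b=n+1$, let $F=(e_b,e_a)$. We show that $F$ is $(N,1)$-hidden. If $\langle A,F\rangle^2=(A_{b1}+A_{a2})^2>\|A\|^2$, then

$$2A_{a2}A_{b1}>A_{a1}^2+A_{b2}^2\ge2|A_{a1}A_{b2}|.$$

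Thus $A_{a2}\ne0$, and rows $a$ and $b$ are linearly independent. Consequently,

$$\sum_{c=a}^q\dim W_c\ge(q+1-a)+(q+1-b)=2p-3-n.$$

We gain one more dimension. If a row above row $a$ is nonzero, it contributes to the sum in (3.6). If not, row $a$ of every $L_1A$ is a multiple of $(A_{a1},A_{a2})$. Row $a$ of $Ae_2e_1^T$ is $(A_{a2},0)$, so this matrix is of the form $AL_2$ but not of the form $L_1A$. In both cases $d(A)\ge2p-2-n\ge N$, as required.

Give weight $2/s$ to each of these $n/2$ matrices, and weight $1/s$ to each $e_ce_c^T\in\mathcal B_1$ with $n<c\le s$. Then (3.7) holds with $\tau=1$ and $sC=\operatorname{diag}(2,\dots,2,1,\dots,1)$, where the entry 2 occurs $n$ times. Theorem 3.6 gives the bound 2 in (b) and the bound $2^{n/p}$ in (c). □

By part (c), the worst-case ratio of optimal determinants is $2^{2p-N}$, up to a factor of at most 8 that does not grow with $p$ or $N$.

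REMARK 3.9. Some restriction on the rules is necessary. An arbitrary injection of $\mathcal I_k$ into a circle would give a planar convex set that determines the whole model. Our proofs use semialgebraicity only through closure under first-order definitions, selection and cell decomposition. They therefore apply to rules definable in any o-minimal expansion of the real field, which allows exponentials and logarithms, for example.

The results concern the worst case. The models (3.8) depend on the rule, have infinite design spaces and may be badly conditioned. For the $D$-criterion, the lower bounds derived from Theorem 3.6 hold even if $K=K_0$ is fixed in advance, because $gK_0$ and $K_0$ have the same range for $g\in G$.

## 4. Examples

We give two examples with $k=2$. The first exhibits a design point that is invisible in $\mathcal R_2$. The second shows what becomes possible in dimension $2p-3$.

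4.1. *An optimal point inside the Elfving set.* Let $p=s=2$ and $K=\mathrm{Id}$, and consider (2.1) at $\theta=0$. The design space consists of the points $(x_1,0)$ with $\|x_1\|=1$ and one further point $x^*=(\alpha e_1,\alpha e_2)$, where $1/\sqrt2<\alpha<1$.

With or without $x^*$, the set $\mathcal R_2$ is the unit disc. The point $x^*$ contributes a circle of radius $\alpha$ in its interior, so it supports no $c$-optimal design. Nevertheless $I(x^*,0)=\alpha^2\mathrm{Id}$, and the bound $\phi(M)\le\operatorname{tr}M/2$ shows that the one-point design at $x^*$ is $D$-, $A$- and $E$-optimal. Every design avoiding $x^*$ has efficiency at most $1/(2\alpha^2)$, which tends to $1/2$ as $\alpha\to1$. For $s=2$, the models (3.8) produce the same loss of efficiency for every rule of dimension $p\le N\le 2p-4$, using points that add nothing to the generating set.

4.2. *A rule that also records areas.* Let $p\ge3$. For $I=FF^T$ with $F=(f_1,f_2)$, the matrix $\omega=f_1f_2^T-f_2f_1^T$ is determined by $I$ up to sign. Such matrices form a semialgebraic set $\Omega$ of dimension $2p-3$. The disjoint union of $\mathbb R^p$ and $\Omega$ has the same dimension. Mapping its cells into disjoint cubes gives a semialgebraic injection $\iota$ into $\mathbb R^{2p-3}$. Define

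$$E(I)=\iota\big(\{F\varepsilon\mid\|\varepsilon\|=1\}\cup\{\omega,-\omega\}\big).$$

Suppose that $\mathcal G_E(\mathcal A)=\mathcal G_E(\mathcal A')$, that $B$ is feasible for $\mathcal A$, and that $FF^T\in\mathcal A'$. Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $F^TBF$. Every vector $F\varepsilon$ lies on an ellipse of $\mathcal A$, so $\lambda_1\le1$. Moreover,

$$\lambda_1\lambda_2=\det(F^TBF)=-\tfrac12\operatorname{tr}(B\omega B\omega)$$

depends only on $\pm\omega$. It therefore equals $\det(\tilde F^TB\tilde F)$ for some $\tilde F\tilde F^T\in\mathcal A$. This determinant is at most $1/4$, because $\operatorname{tr}(\tilde F^TB\tilde F)\le1$.

If $\lambda_1\le1/2$, then $\lambda_1+\lambda_2\le1$. Otherwise $\lambda_1+\lambda_2\le\lambda_1+1/(4\lambda_1)\le5/4$. Hence $4B/5$ is feasible for $\mathcal A'$, and (2.3) gives

$$\rho_\phi(2p-3)\le5/4.$$

For $s=2$, the endpoint $2p-4$ in Corollary 3.8(b) is thus exact. Unlike Theorem 3.1, this bound uses the generating set and not only its convex hull. Lifting the generating set onto a paraboloid gives the same bound for a convex Elfving set in dimension $2p-2$.
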